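# Length times memory: the limits of non-convolutional graph neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-convolutional graph neural networks, such as the *random walk with unifying memory* (RUM) model, replace message passing by a recurrent network that reads anonymized random walks. Their expressiveness guarantees assume that this network forgets nothing. Here the network has $S$ bits of state and is otherwise arbitrary, and the walks have length $l$. On well-connected graphs with $m$ edges, its power turns out to be governed by the product $lS$, far beyond the cover time. We construct pairs of $n$-node graphs that message passing separates in $\log_2 n$ rounds, but for which RUM needs $\exp(\Omega(\min\{m/n,\ nm/((l+m)S)\}))$ walks, however their results are pooled. The threshold is sharp up to logarithms: one walk of length $\tilde O(m+nm/S)$ suffices. We also prove that the final state depends appreciably on only $O((1+l/m)S)$ edges. Consequently, RUM on random graphs is close to a polynomial of that degree, and computing the diameter of a dense graph takes length $\tilde\Theta(n^4/S)$ when $n\lesssim S\le n^2$.

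## 1 Introduction: memory in walk-based GNNs

Wang and Cho [1] proposed a graph neural network (GNN) without neighborhood aggregation. It samples a random walk $w$ and records two sequences: the node features $\omega_x(w)$, and the *anonymous experiment* $\omega_u(w)$, which numbers nodes in order of first visit. It then averages

$$h(w)=f\big(\phi_x(\omega_x(w)),\ \phi_u(\omega_u(w))\big)\tag{1}$$

over walks, where $\phi_x$ and $\phi_u$ are recurrent networks.

Their analysis takes these encoders to be injective. An actual recurrent network has a state of fixed size, and Wang and Cho leave the effect of width as future work. Three of their conclusions depend on it.

**Expressiveness.** With injective encoders and exact averages, RUM is argued to be stronger than the Weisfeiler–Lehman (WL) test. Can longer walks, or more walks, make up for a finite state?

**Key graph properties.** Quantities such as the diameter are functions of the walk distribution. How much length and width does it take to compute them?

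**Robustness.** RUM tolerates edge perturbations well in experiments. A short walk will usually miss a perturbed edge, but should robustness persist when the walk crosses every edge many times?

**Main contributions: one product controls all three.** We allow the encoder unlimited computation and bound only its state.

- RUM can need exponentially many walks to match a convolutional GNN of logarithmic depth, even when each walk covers the graph many times. We locate the threshold at $lS=\tilde\Theta(nm)$ (Theorem 1).
- This follows from a general bound: an encoder has exponentially small correlation with the parity of any large collection of edge switches (Theorem 2).
- On every graph of small effective resistance, only $O((1+l/m)S)$ single-edge deletions noticeably change the output (Theorem 3). This gives a tight trade-off for the diameter and bounds the order of the subgraph statistics that RUM computes.

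## 2 Related works: ways to run out of memory

**Walk-based GNNs.** Micali and Zhu [2] reconstruct neighborhoods from the exact distribution of anonymous experiments. Kim et al. [3] prove universality in probability once the length exceeds a multiple of the cover time, given a sufficiently powerful reader. Theorem 1 shows that this fails for readers with a small state. CRaWl [4] reads walks through a sliding window, which is a particular form of bounded memory. Our bounds allow any use of the state.

**Width in convolutional GNNs.** Loukas [5] derives depth–width trade-offs from distributed computing, and Aamand et al. [6] study the network size needed to simulate the WL test. Cut-based arguments of the kind used in [5] exploit a bottleneck in the graph. The hard graphs below are expanders.

**Random queries.** The closest work concerns programs that receive $T$ independent uniform samples $(i,x_i)$ of an $N$-bit input. Raz and Zhan [7] proved $TS=\tilde\Omega(N^2)$ for parity with zero error. Dinur [8] proved the bounded-error version, along with a bound in terms of total influence.

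In our setting the samples are dependent, their law changes with the input, and the anonymous experiment supplies a large table for free. Bounded-error results also cannot rule out averaging polynomially many runs, which requires a negligible bound on the advantage. To our knowledge, the exponential bound proved here is new even for independent queries (Remark 2). The streaming XOR lemma of Assadi and N [9] concerns repeated passes in a fixed order.

**Borrowed tools.** The gadget in Theorem 1 is due to Cai, Fürer and Immerman [10]. Applying hypercontractivity to the posterior of a short message follows Gavinsky et al. [11], and Kapralov and Krachun [12] track $\ell_1$ Fourier mass along a stream. Lemma 6 uses a chain rule for Hellinger distance in the spirit of Jayram [13]. The local-time estimate in Lemma 4 is standard in the study of cover times [14].

## 3 Architecture: walks, readers and pooling

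**Random walks.** Graphs are simple and undirected, with $n$ nodes and $m$ edges. A walk $v_0,\dots,v_l$, with $l\ge2$, starts at a prescribed node and moves to a uniformly random neighbor at each step. We write $R(G)$ for the largest effective resistance between two nodes of $G$. On expanders of minimum degree $d$ it is $O(1/d)$.

**Readers.** An *$S$-bit reader* has at most $2^S$ states. At step $t$ it receives $t$, the name of $v_t$, and the anonymous label of $v_t$. It then updates its state by an arbitrary, possibly randomized, rule. We write $\mu_G$ for the law of its final state.

Node features are held fixed when edges change, so they are functions of the names. A reader is *anonymous* if it uses a name only through the node's feature. Equation (1), with recurrent networks of $D$ units in total at $b$ bits of precision, is an anonymous reader with $S=bD$.

**Pooling.** An *$(l,S,k)$-RUM* runs anonymous $S$-bit readers on $k$ independent walks of length $l$. It then applies an arbitrary function to the $k$ final states. The pooling has unlimited memory, so it includes every average followed by a readout network.

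## 4 Theory: length times memory as the common limit

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $n$ is sufficiently large. We write $H^2(\mu,\nu)=\sum_y(\sqrt{\mu(y)}-\sqrt{\nu(y)})^2$ for the squared Hellinger distance. Proofs are in Appendix A.

**Assumption 1.** $S$ is an integer and $S\ge\log_2(n(l+1))$.

A smaller reader can be padded to meet this assumption.

### 4.1 Matching the WL test can take exponentially many walks

**Theorem 1 (separation from convolution).** Let $n=10\cdot2^h-8$ and $C\log n\le d\le cn$. There are two connected graphs $G^0,G^1$ with node features, each with $n$ nodes and $m=\Theta(nd)$ edges, such that:

1. The WL test distinguishes them within $\log_2 n$ rounds.
2. Every $(l,S,k)$-RUM that identifies each of them with probability at least $2/3$ has
$$k\ \ge\ c\exp\Big(c\min\Big\{d,\ \frac{nm}{(l+m)S}\Big\}\Big).$$
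3. For every $S\ge C\log n$, an $(l,S,1)$-RUM with $l\le C(m+nm/S)\log^2n$ identifies each with probability at least $1-n^{-2}$.

Both graphs are covered in $O(m\log n)$ steps, so the obstacle is not a lack of information in the walk. For example, take $d=\Theta(n)$, polylogarithmic $S$, and any fixed $0<\varepsilon\le1$. A walk of length $\tilde O(n^2)$ contains the whole graph. Yet at length $n^{3-\varepsilon}$ RUM needs $\exp(n^{\varepsilon-o(1)})$ walks, while at length $\tilde O(n^3)$ it needs one.

The lower bound is an instance of the following result.

**Theorem 2 (readers cannot see large parities).** Let $G_*$ be a graph. Let $E_i^0,E_i^1$, for $1\le i\le N$, be pairwise disjoint sets, each consisting of exactly $s\le8$ non-edges of $G_*$. For $z\in\{0,1\}^N$ put $G_z=G_*\cup\bigcup_iE_i^{z_i}$. Suppose every $G_z$ is connected, has $m$ edges, and satisfies $R(G_z)\le R$. Then for every $S$-bit reader and uniform $z$,
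$$\big\|\mathbb E_z\,(-1)^{|z|}\mu_{G_z}\big\|_1\ \le\ C\exp\Big(-\frac{cNm}{(l+m)S}\Big)+Cnl\,e^{-c/R}.$$

### 4.2 RUM forgets almost every edge

**Assumption 2.** $G$ is connected and $R(G)\le c/\log(nl)$, for a sufficiently small $c$.

**Theorem 3 (few edges matter).** Under Assumption 2, every $S$-bit reader satisfies
$$\sum_{e\in E(G)}H^2(\mu_G,\mu_{G-e})\ \le\ C\Big(1+\frac lm\Big)S.$$

A long walk crosses each edge about $l/m$ times. Nevertheless, deleting a typical edge goes unnoticed until $(l+m)S$ reaches the order of $m^2$.

**Corollary 3.1 (diameter).** Let $n$ be even, and consider connected $n$-node graphs of minimum degree at least $n/3$. An $(l,S,k)$-RUM that computes their diameter with probability at least $2/3$ has $k(l+n^2)S\ge cn^4$. For $Cn\le S\le n^2$, one walk of length $O(n^4\log n/S)$ suffices.

**Corollary 3.2 (RUM has low order).** Let $G\sim G(n,p)$ with $p<1$ and $np\ge C\log(nl)$. Let $F(G)$ be the expectation under $\mu_G$ of a function with values in $[-1,1]$. For every $\varepsilon>0$, $F$ is within $\varepsilon$ in $L^2$ of a polynomial in the edge indicators of degree at most
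$$q=C\varepsilon^{-2}\Big(1+\frac{l}{pn^2}\Big)S.$$
If $F$ is invariant under relabeling, the polynomial is a linear combination of counts of subgraphs with at most $q$ edges.

For constant $\varepsilon$ this is tight up to logarithms. At $p=1/2$, a reader that uses names can check $q$ prescribed node pairs in batches of $\Theta(S)$. It thus computes their parity with $l=O((1+q/S)n^2\log n)$, and this parity is orthogonal to all polynomials of lower degree.

## 5 Conclusions

For a recurrent reader on a well-connected graph, covering the graph is not enough. Each additional $m$ steps lets it depend on only about $S$ more edges. This forces robustness and sets the cost of computing the diameter. Below a sharp threshold, it also makes a logarithmic-depth message-passing computation exponentially expensive to recover by sampling.

**Limitations.**

- *Tree-like graphs.* Theorem 3 needs a hypothesis such as Assumption 2. On a complete binary tree, the largest anonymous label counts the reachable nodes after $\tilde O(n)$ steps, and every deletion changes that count.
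- *Stacked layers.* Like [1], we pool only once. Writing results back to the nodes and walking again creates a distributed memory that our bounds do not cover.
- *The exponent.* The threshold in Theorem 1 is sharp up to logarithms. We do not claim that the bound on $\log k$ below the threshold is optimal.

**Future directions.** It remains to find the trade-off for graphs of large resistance, and the exact growth of $k$ when both $S$ and $l/m$ are large.

## Appendix A: Deferred mathematical arguments

We use four standard facts.

**(F1)** $H$ is a metric, and $H^2\le\|\cdot\|_1\le2H$. Also, $H^2$ is at most the $\chi^2$ divergence, is subadditive over products, and cannot increase under data processing.

**(F2)** Hypercontractivity [15]: on the uniform cube, $\sum_L\theta^{|L|}\hat\varphi(L)^2\le\|\varphi\|_{1+\theta}^2$ for $0\le\theta\le1$.

**(F3)** Let $u,v$ have effective resistance $\rho$. A walk from $u$ hits $v$ before returning with probability $1/(\rho\deg u)$, and the commute time is $2m\rho$ [16]. The mean return time of a directed edge is $2m$.

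Hence if $R(G)\le8$, any given edge is crossed within expected time $18m$ from any start. By Markov's inequality and a union bound, $Cm\log n$ steps then cross every edge with probability at least $1-n^{-3}$. We call these steps a *pass*.

**(F4)** If $\lambda_2$ is the second-smallest Laplacian eigenvalue, then $R(G)\le2/\lambda_2$ and $2m\ge(n-1)\lambda_2$. By the matrix Chernoff bound [17], $G(n,p)$ has $\lambda_2\ge np/2$ with probability at least $1-ne^{-np/16}$.

### A.1 Cutting the walk into rounds

Give each directed edge an independent rate-one Poisson process, called its *clock*. Give each node a counter that runs only while the walker is there. A walker at $u$ moves to $v$ when the counter of $u$ reaches a point of the clock of $(u,v)$. The sequence of nodes visited is a simple random walk.

A *$\lambda$-round* starts with fresh clocks and zero counters, and ends when some counter reaches $\lambda$. It depends only on the clocks restricted to $[0,\lambda]$. By memorylessness, successive rounds concatenate to a simple random walk.

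**Lemma 4.** In a connected graph with $R(G)\le R$, a $\lambda$-round visits every node and makes at least $\lambda m/4$ steps, except with probability at most $2ne^{-\lambda/(24R)}$.

*Proof.* Let $o$ be the starting node. Run the process, ignoring the end of the round, until the counter of $o$ equals $\lambda/2$. Fix $v\ne o$, at resistance $\rho$ from $o$.

By (F3), the process watched only at $o$ and $v$ switches in each direction at rate $1/\rho$. So the counter $L_v$ is a sum of $\mathrm{Poisson}(\lambda/(2\rho))$ many independent exponentials of mean $\rho$, and
$$\mathbb Ee^{\theta L_v}=\exp\Big(\frac{\lambda\theta}{2(1-\theta\rho)}\Big).$$
The choices $\theta=1/(4\rho)$ and $\theta=-1/(2\rho)$ give
$$\Pr[L_v\ge\lambda]\le e^{-\lambda/(12R)},\qquad \Pr[L_v\le\lambda/4]\le e^{-\lambda/(24R)}.$$

Outside these events the round has not ended, and every counter exceeds $\lambda/4$. Every clock point in $[0,\lambda/4]$ has then produced a step. The number of such points is $\mathrm{Poisson}(\lambda m/2)$, which falls below $\lambda m/4$ with probability at most $e^{-\lambda m/16}$. Since $m\ge1/R$, a union bound finishes the proof. ∎

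**Definition (protocol).** A protocol with $N$ symbols, $r\ge1$ rounds and width $W$ produces messages $M_0,\dots,M_r$.

- In round $t$, a fresh vector $b^t\in\{0,1\}^N$ with independent coordinates is drawn.
- Each coordinate equals $1$ with probability $1/100$ in round $0$, and $1/2$ in later rounds.
- $M_t$ is a randomized function of $b^t$ and the earlier messages.
- $M_0$ ranges over an arbitrary finite set. Each later message has $2^W$ possible values.

*Deleting* $J\subseteq[N]$ sets the coordinates in $J$ to zero in every round. We write $P^J$ for the resulting law of the transcript.

Now fix a reader, a starting node, and integers $m$ and $s\le8$. Define $\lambda_0$, $\lambda$ and $r$ by
$$e^{-2s\lambda_0}=0.99,\qquad e^{-2s\lambda}=\tfrac12,\qquad r=\lceil8l/(\lambda m)\rceil.$$
Then $r\le C(1+l/m)$, and $r\le2^{2S}$ by Assumption 1.

On any graph $G'$, run one $\lambda_0$-round followed by $r$ $\lambda$-rounds, and feed the first $l$ steps to the reader. Output its state. If round $0$ missed a node, or fewer than $l$ steps were made, output a fixed default state instead. Let $\nu_{G'}$ be the law of the output. If $G'$ is connected and has at least $m/2$ edges, Lemma 4 gives
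$$\|\nu_{G'}-\mu_{G'}\|_1\le Cnl\,e^{-c/R(G')}.\tag{2}$$

**Lemma 5.** Let $E_1,\dots,E_N$ be disjoint sets of $s$ edges of $G$. There is a protocol with $r$ rounds and width $2S$, and a function of its transcript, whose law under deletion of $J$ is $\nu_{G-\bigcup_{i\in J}E_i}$ for every $J$.

*Proof.* Let $b_i^t=0$ mean that all $2s$ clocks of $E_i$ are empty on the interval used by round $t$. These bits are independent and have the required probabilities. Given $b^t$, sample the clocks from their conditional law and run the round. Forcing $b_i^t=0$ has exactly the effect of removing $E_i$.

Each message records the reader's state, the current node, and the number of steps so far, capped at $l$. This takes at most $2^{2S}$ values. In addition, $M_0$ records the table of anonymous labels.

If that table is complete, it never changes again, so the earlier messages suffice to simulate each later round. If it is incomplete, the output is the default state. ∎

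Write $\chi_i=1-2b_i$. For uniform $b$, the product $\prod_{i\in J}(1+\chi_i)$ is the density of the law with $J$ deleted. So if a message $M$ has law $Q$, its law after deleting $J$ is
$$Q^J(M)=Q(M)\ \mathbb E\Big[\prod_{i\in J}(1+\chi_i)\ \Big|\ M\Big].\tag{3}$$

### A.2 Deleting one symbol: proof of Theorem 3

**Lemma 6.** Let $Y$ be a function of the transcript with at most $2^W$ values. Let $\nu$ be its law, and $\nu^i$ its law when $i$ is deleted. Then $\sum_iH^2(\nu,\nu^i)\le100\,rW$.

*Proof.* Let $M$ be any message with at most $2^W$ values about a uniform vector $b$. Pinsker's inequality and the independence of the coordinates give
$$\sum_i\mathbb E\big(\mathbb E[\chi_i\mid M]\big)^2\le2\sum_iI(b_i;M)\le2I(b;M)\le2W.\tag{4}$$

*Deletion in round 0 only.* The vector $b^0$ can be obtained from a uniform vector by keeping each $1$ with probability $1/50$. View $Y$ as a message about that uniform vector. By (3), (4) and (F1), the laws $\tilde\nu^i$ of $Y$ with $i$ deleted only in round $0$ satisfy $\sum_iH^2(\nu,\tilde\nu^i)\le2W$.

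*Deletion in the later rounds.* Put $a_{t,i}=\mathbb E[\chi_i(b^t)\mid M_0,\dots,M_t]$ and $c_i=\sum_{t\ge1}\mathbb Ea_{t,i}^2$. Applying (4) conditionally on each history gives $\sum_ic_i\le2rW$.

By (3), deleting $i$ in rounds $1,\dots,r$ has likelihood ratio $\Lambda_r$, where $\Lambda_t=\prod_{j=1}^t(1+a_{j,i})$ is a nonnegative martingale. Let $\tau$ be the first time that $\Lambda_t>2$. Orthogonality of increments gives
$$\mathbb E(\Lambda_{\tau\wedge r}-1)^2\le4c_i.$$
On $\{\tau>r\}$ we have $(\sqrt{\Lambda_r}-1)^2\le(\Lambda_r-1)^2$. On $\{\tau\le r\}$, the conditional expectation of $(\sqrt{\Lambda_r}-1)^2$ at time $\tau$ is at most $\Lambda_\tau+1\le3(\Lambda_\tau-1)^2$. Hence
$$\mathbb E(\sqrt{\Lambda_r}-1)^2\le12c_i.$$

Deleting $i$ in round $0$ multiplies both of these transcript laws by the same density, which is at most $2$. Therefore $H^2(\tilde\nu^i,\nu^i)\le24c_i$. By the triangle inequality, the required sum is at most $4W+96rW$. ∎

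*Proof of Theorem 3.* Take $s=1$, with one symbol for each edge. Lemmas 5 and 6 give
$$\sum_eH^2(\nu_G,\nu_{G-e})\le200\,rS.$$

The Laplacian $L_e$ of a single edge satisfies $L_e\preceq R(G)L_G$. Thus $L_{G-e}\succeq\frac12L_G$, so $G-e$ is connected and $R(G-e)\le2R(G)$. By (2) and Assumption 2, each of $\nu_G$ and $\nu_{G-e}$ is within $n^{-2}$ in $\ell_1$ of the corresponding $\mu$. The theorem follows from (F1). ∎

### A.3 Deleting many symbols: proof of Theorem 2

The next lemma is the main step. Adding up the effects of the rounds by the triangle inequality would require $r^2W\ll N$. To reach $rW\ll N$, we track the first-order likelihood ratio of every symbol exactly, and use the triangle inequality only for interactions between two or more symbols.

**Lemma 7.** Suppose $r\le2^W$, and put $\delta=1/(7000\,rW)$. Let $I\subseteq[N]$ contain each symbol independently with probability $\delta$. Then
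$$\mathbb E_I\Big\|\sum_{J\subseteq I}(-1)^{|J|}P^J\Big\|_1\le22\,e^{-\delta N/5}.$$

*Proof.* For a history $g=(M_0,\dots,M_t)$, let $P_g^A$ be the law of the remaining messages when $A$ is deleted. For disjoint $A,U\subseteq[N]$ and $\Lambda\in[0,\infty)^U$, define
$$V_t(g,A,U,\Lambda)=\mathbb E_{I\subseteq U}\Big\|\sum_{J\subseteq I}(-1)^{|J|}\Lambda^JP_g^{A\cup J}\Big\|_1.$$
Here $\Lambda^J=\prod_{i\in J}\Lambda_i$, and $I$ is sampled from $U$ at rate $\delta$. Set
$$\psi(x)=5(x-1)^2-\tfrac12,\qquad \Psi_U(\Lambda)=\exp\Big(\delta\sum_{i\in U}\psi(\Lambda_i)\Big),$$
$$\eta=2^{-W},\qquad \beta=320\,\delta W+1352\,\delta^2WN,\qquad \Gamma=\frac{1+\eta}{1-\eta}\,e^{\beta}.$$
We prove by backward induction on $t$ that
$$V_t(g,A,U,\Lambda)\le\Gamma^{r-t}\,\Psi_U(\Lambda).\tag{5}$$

For $t=r$, we have $V_r=\prod_{i\in U}(1-\delta+\delta|1-\Lambda_i|)$. So (5) follows from $|1-x|-1\le\psi(x)$. Now let $t<r$.

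*Step 1: remove large weights.* For $i\in U$, split according to whether $i\in I$, and if so whether $i\in J$. This gives
$$V_t(g,A,U,\Lambda)\le V_t(g,A,U\setminus i,\Lambda)+\delta\Lambda_i\,V_t(g,A\cup i,U\setminus i,\Lambda).$$
If $\Lambda_i>2$, then $\Lambda_i\le\psi(\Lambda_i)$, so $1+\delta\Lambda_i\le e^{\delta\psi(\Lambda_i)}$. By removing such symbols one at a time, it suffices to prove (5) when all $\Lambda_i\le2$.

*Step 2: smooth the next message.* Let $Q$ be the kernel of the next message. Put $\tilde Q=(1-\eta)Q+\eta\,\mathrm{Unif}$, so that $Q=(\tilde Q-\eta\,\mathrm{Unif})/(1-\eta)$. Then
$$V_t\le\frac{\tilde V+\eta V^{\rm unif}}{1-\eta},$$
where $\tilde V$ and $V^{\rm unif}$ are defined like $V_t$, with $Q$ replaced by $\tilde Q$ and by the uniform law.

The uniform law ignores deletions, so induction gives $V^{\rm unif}\le\Gamma^{r-t-1}\Psi_U(\Lambda)$. It remains to show
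$$\tilde V\le e^{\beta}\,\Gamma^{r-t-1}\Psi_U(\Lambda).\tag{6}$$

Draw $M$ from $\tilde Q$ with $A$ deleted. For $L\subseteq U$, let $a_L=\mathbb E[\prod_{i\in L}\chi_i\mid M]$, and write $a_i=a_{\{i\}}$. Every value of $M$ has probability at least $4^{-W}$. So the posterior density $\varphi$ of $b_U$ has mean $1$ and is at most $4^W$. By (F2) with $\theta=1/W$, for every $M$,
$$\sum_{L\subseteq U}W^{-|L|}a_L^2\le\|\varphi\|_{1+1/W}^2\le16.\tag{7}$$

*Step 3: expand in central moments.* Let $\bar a_K=\mathbb E[\prod_{i\in K}(\chi_i-a_i)\mid M]$. Note that $\bar a_\emptyset=1$, and $\bar a_K=0$ when $|K|=1$. By (3),
$$\tilde Q^{A\cup J}(M)=\tilde Q^A(M)\sum_{K\subseteq J}\bar a_K\prod_{i\in J\setminus K}(1+a_i).$$
Put $\Lambda_i'=\Lambda_i(1+a_i)$. Substitute this expansion into $\tilde V$ and apply the triangle inequality over $K$. Since $\Pr[K\subseteq I]=\delta^{|K|}$ and $\Lambda^K\le2^{|K|}$,
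$$\tilde V\le\mathbb E_M\sum_{K\subseteq U}(2\delta)^{|K|}|\bar a_K|\ V_{t+1}\big((g,M),A\cup K,U\setminus K,\Lambda'\big).$$
Now use the induction hypothesis, together with $\psi\ge-1/2$ and $2e^{\delta/2}\le3$. We obtain
$$\tilde V\le\Gamma^{r-t-1}\,\mathbb E_M\big[\Psi_U(\Lambda')\,Z\big],\qquad Z=\sum_{K\subseteq U}(3\delta)^{|K|}|\bar a_K|.\tag{8}$$

*Step 4: bound the interactions.* Let $y=12\delta\sqrt{WN}$. By (7) and Cauchy–Schwarz, for all $p,q\ge0$,
$$(3\delta)^p\sum_{|L|=p}|a_L|\le\frac{y^p}{\sqrt{p!}},\qquad (3\delta)^q\sum_{|L|=q}\ \prod_{i\in L}|a_i|\le\frac{y^q}{q!}.$$
Since $\bar a_K=\sum_{L\subseteq K}a_L\prod_{i\in K\setminus L}(-a_i)$, it follows that
$$(3\delta)^j\sum_{|K|=j}|\bar a_K|\le\sum_{p+q=j}\frac{y^j}{\sqrt{p!\,q!}}\le\frac{(2y)^j}{\sqrt{j!}}.$$
Cauchy–Schwarz also gives $\sum_{j\ge0}x^j/\sqrt{j!}\le\sqrt2\,e^{x^2}$, and hence $\sum_{j\ge2}x^j/\sqrt{j!}\le x^2e^{x^2}$. The terms of $Z$ with $|K|=1$ vanish, so for every $M$,
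$$Z\le1+4y^2e^{4y^2}\le e^{8y^2}=e^{1152\,\delta^2WN}.\tag{9}$$

*Step 5: bound the change in potential.* Let $u_i=10\Lambda_i(\Lambda_i-1)$. This does not depend on $M$, and $|u_i|\le20$. We have
$$\psi(\Lambda_i')-\psi(\Lambda_i)\le u_ia_i+20a_i^2.$$
By (7), $\sum_ia_i^2\le16W$. Conditional Jensen's inequality gives
$$\mathbb E_M\,e^{\delta\sum_iu_ia_i}\le\mathbb E\,e^{\delta\sum_iu_i\chi_i}\le e^{200\,\delta^2N}.$$
Therefore
$$\mathbb E_M\Psi_U(\Lambda')\le e^{320\,\delta W+200\,\delta^2N}\,\Psi_U(\Lambda).$$
Together with (8) and (9), this proves (6) and completes the induction.

*Step 6: the unrestricted round.* We may include $b^0$ in $M_0$, since this can only increase the norm being bounded. Deleting $J$ then multiplies the law of $M_0$ by $\Lambda^J$, where the variables $\Lambda_i=\mathbb 1[b_i^0=0]/0.99$ are independent.

We have $\mathbb E\psi(\Lambda_i)=5/99-1/2$ and $\mathbb E\psi(\Lambda_i)^2<1$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb Ee^{\delta\psi(\Lambda_i)}\le e^{-0.4\delta}$. The quantity in the lemma is thus at most
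$$\mathbb E\,V_0(M_0,\emptyset,[N],\Lambda)\le\Gamma^re^{-0.4\delta N}.$$
Finally, $\ln\Gamma^r\le3r\eta+r\beta\le3.05+0.2\,\delta N$. ∎

*Proof of Theorem 2.* Write $G_{z,J}=G_z-\bigcup_{i\in J}E_i^{z_i}$. This graph does not depend on the coordinates of $z$ in $J$. Hence $\mathbb E_z(-1)^{|z|}\nu_{G_{z,J}}=0$ whenever $J\ne\emptyset$. So for every $I$,
$$\mathbb E_z(-1)^{|z|}\nu_{G_z}=\mathbb E_z(-1)^{|z|}\sum_{J\subseteq I}(-1)^{|J|}\nu_{G_{z,J}}.$$
Average over $I$, and apply Lemmas 5 and 7 for each $z$. The left side has $\ell_1$ norm at most $22\exp(-N/(70000\,rS))$. Now apply (2) to the graphs $G_z$, and use $r\le C(1+l/m)$. ∎

### A.4 Proof of Theorem 1

**Construction.** Let $T$ consist of two complete binary trees of height $h$, with their roots joined by an edge $e^*$.

For a vertex $u$ of $T$, the *fiber* $X_u$ consists of the pairs $(u,x)$, where $x$ is an even-weight binary vector indexed by the tree edges at $u$. Leaf fibers have one node and all other fibers have four, for a total of $n=10\cdot2^h-8$. The feature of $(u,x)$ is $u$.

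Choose a graph $B$ on $V(T)$, edge-disjoint from $T$, with $\Theta(nd)$ edges and $\lambda_2(B)\ge d$. To obtain one, sample each pair with probability $4d/|V(T)|$. By (F4) and Markov's inequality, some outcome has $O(nd)$ edges and $\lambda_2\ge2d$. Removing the edges of $T$ lowers $\lambda_2$ by at most $6$, and (F4) gives the lower bound on the number of edges.

For $z\in\mathbb F_2^{E(T)}$, define $G_z$ by two rules:

- If $uv\in E(B)$, join $X_u$ completely to $X_v$.
- If $e=uv\in E(T)$, join $(u,x)$ to $(v,y)$ exactly when $x_e+y_e=z_e$.

Let $G^0$ have $z=0$, and let $G^1$ have $z_e=1$ only for $e=e^*$.

Every choice of one node per fiber spans a copy of $B$. By Rayleigh monotonicity and the triangle inequality for resistance, $R(G_z)\le4/d$. For a tree edge between two non-leaves, the two values of $z_e$ give disjoint sets of eight edges. In particular, $G^0$ and $G^1$ have the same number $m=\Theta(nd)$ of edges.

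**Part 1.** By induction, after $t$ rounds of message passing each node $(u,x)$ at height at most $t$ knows $x$. Leaves know that $x=0$. For a child edge $e=uv$ we have $z_e=0$, so $x_e=0$ exactly when $(u,x)$ has a neighbor $(v,y)$ with $y_e=0$. The two child coordinates determine the third.

In round $h+1$, a node of a root fiber compares its $e^*$-coordinate with those of its neighbors in the other root fiber, and learns $z_{e^*}$. Message-passing states are functions of WL colors. So the WL test separates the graphs in $h+1\le\log_2n$ rounds.

**Part 2.** We may assume $l\le nm$, since otherwise the bound is trivial. Fix one walk and its starting node, and choose a half of $T$ whose fibers do not contain that node.

Let $\mathcal E$ consist of $e^*$ and all edges between non-leaves of this half. It is a subtree with $N=2^h-1\ge n/11$ edges. Consider vectors $z$ supported on $\mathcal E$.

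Suppose $e,e'\in\mathcal E$ meet at $u$. Flipping coordinates $e$ and $e'$ of every node in $X_u$ is an isomorphism from $G_z$ to $G_{z+1_e+1_{e'}}$. It preserves features and fixes the starting node. These moves generate all even-weight changes on $\mathcal E$. For an anonymous reader, therefore, $\mu_{G_z}=\mu_{G^0}$ when $|z|$ is even and $\mu_{G_z}=\mu_{G^1}$ when $|z|$ is odd.

Apply Theorem 2 with $s=8$. Since $d\ge C\log n$ absorbs the factor $nl$,
$$\|\mu_{G^0}-\mu_{G^1}\|_1\le C\exp\Big(-c\min\Big\{d,\frac{nm}{(l+m)S}\Big\}\Big).\tag{10}$$
The joint laws of $k$ independent final states differ by at most $k$ times this amount. Success probability $2/3$ requires $\ell_1$ distance at least $2/3$, which gives the bound on $k$.

**Part 3.** Let $(u,g_u)$ be the node of $X_u$ with the smallest anonymous label. For a tree edge $e=uv$, the nodes $(u,g_u)$ and $(v,g_v)$ are non-adjacent exactly when $z_e+g_{u,e}+g_{v,e}=1$. Each $g_u$ has even weight, so the number of tree edges for which this happens has the parity of $|z|$.

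The reader processes the tree edges in batches of $\Theta(S/\log n)$. In one pass it finds the smallest labels in the relevant fibers. In a second pass it checks which of the corresponding pairs occur consecutively. It carries one parity bit between batches.

This takes $O(1+n\log n/S)$ passes. By (F3), all of them succeed with probability at least $1-n^{-2}$. ∎

**Remark 1 (walks terminating at a node).** The lower bound survives, with a loss of a factor $2m$ in $k$, if walks are generated from a node $v$ and then reversed before being anonymized and read.

A reversed path has probability $\deg(v_0)/\deg(v)$ times its forward probability from $v_0$. These degrees do not depend on $z$. Choose the half of $T$ that avoids $v$, let the reader also record its last node, and sum the bound of Theorem 2 over $v_0$ with these weights.

### A.5 Proofs of the corollaries

*Proof of Corollary 3.1.* The graph $G=K_{n/2,n/2}$ has diameter $2$, every $G-e$ has diameter $3$, and $R(G)\le4/n$. We may assume $l\le n^4$, so Assumption 2 holds.

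By (F1), for each $e$, the squared Hellinger distances of the $k$ walks must sum to at least $1/9$. Summing over $e$ and applying Theorem 3 gives
$$m/9\le Ck(1+l/m)S,\qquad m=n^2/4,$$
which is the lower bound.

For the upper bound, every graph in the class has diameter at most $8$. Otherwise a shortest path would contain four nodes with disjoint neighborhoods. Hence (F3) applies.

Take a batch of $\Theta(S/n)$ sources, identified by their anonymous labels. For each source and each node, store a tentative distance in $\{0,\dots,8,\infty\}$. Relax these distances along every edge crossed. After eight passes they are exact. Keep the maximum and move to the next batch. In total there are $O(n^2/S)$ passes, each of length $O(n^2\log n)$. ∎

*Proof of Corollary 3.2.* By (F4), with probability at least $1-n^{-2}$ the graph satisfies Assumption 2 and has $m\ge cpn^2$. Theorem 3 and (F1) therefore give
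$$\mathbb E\sum_{e\in E(G)}\big(F(G)-F(G-e)\big)^2\le C\Big(1+\frac l{pn^2}\Big)S,$$
where the exceptional graphs contribute $O(1)$.

In the $p$-biased Fourier basis, the left side equals $(1-p)^{-1}\sum_U|U|\hat F(U)^2$. The terms with $|U|>q$ thus have total squared weight at most $\varepsilon^2$. Truncation commutes with relabeling, and an invariant multilinear polynomial is a linear combination of subgraph counts. ∎

**Remark 2 (independent queries).** In the model of [7, 8], let a symbol be all samples of one coordinate. Give each coordinate $\mathrm{Poisson}(\ln2)$ samples per round, present them in random order, and leave round $0$ unused. Then $O(1+T/N)$ rounds contain $T$ samples, except with probability $e^{-cN}$.

For $S\ge\log_2(N(T+1))$, the proof of Theorem 2 bounds the correlation of any program with the parity of $N$ uniform bits by
$$C\exp\Big(-\frac{cN^2}{(T+N)S}\Big).$$

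For logarithmic $S$, this exponent is optimal up to a logarithm in the Poissonized model. Suppose each $x_i\in\{\pm1\}$ is sampled $\mathrm{Poisson}(t)$ times, where $t=T/N\ge2$. Let $\Sigma$ be the sum of the samples, which a counter can store. If $\theta=\arcsin(\pi/(2t))$, then
$$\mathbb E\,e^{\mathrm i\theta\Sigma}=\mathrm i^{N}e^{-Nt(1-\cos\theta)}\prod_jx_j.$$
So a bounded function of the counter has correlation $e^{-O(N^2/T)}$ with parity.
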